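# On How Far Concurrent Proposers Spread from Their Attesters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the geography of attesters determines the geography of concurrent block proposers when the two roles are separate. We use the location game of Babel, Milionis, and Xue with latency-minimizing users. The market is convex, of unit diameter and dimension $d\ge2$, and the user density is bounded above and below. Suppose that $k$ equally weighted attesters occupy a region of diameter $\rho$ and that $n$ proposers compete, with $n$ and $k$ large. We prove that the outcome is governed by
$$R=\rho\cdot\min\{k,\;n^{1/(d-1)}\}.$$
For every attester placement and every coarse correlated equilibrium, all but a small fraction of traffic goes to proposers within $O(R)$ of the attesters. When $R\le1$, this is tight for attesters on a ring, and for attesters sampled from a density bounded above and below on a convex region of fixed shape. For these placements we also find the order of the typical distance from a user to her proposer, and show that symmetric equilibria converge to the user distribution exactly when $R\to\infty$. Proposers can thus mirror the users even as the attesters shrink to a point.

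## 1 Introduction

In a protocol with multiple concurrent proposers, a transaction makes two hops. It travels from its user to a proposer, and then from the proposer to a quorum of attesters. Babel, Milionis, and Xue [BMX26] call the length of the second hop the proposer's *quorum radius*. They study proposers who choose locations on a line to attract users who minimize the sum of the two hops.

When proposers also attest, they find that all pure equilibria are co-located. When attesters are separate nodes whose quorums have equal diameters, proposers gather at the midpoints of those quorums. The lesson they draw is that proposers inherit their geography from attesters, so that a protocol can disperse the former by dispersing the latter.

A designer who wants to use this lever needs to know how strong it is, and real geography has more than one dimension. This raises two questions.

**Question 1.** *How many attesters are needed, and how far apart must they be, for proposers to spread over the market?*

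**Question 2.** *Once proposers do spread out, do they follow the attesters or the users?*

On the line, no number of attesters makes up for a lack of spread. If the attesters have diameter $\rho$, every location outside an interval of length $\rho/2$ is weakly dominated. In higher dimensions, competition multiplies the attesters' spread by a large factor, which we determine.

**Theorem 1 (Informal).** *Consider a convex market of unit diameter and dimension $d\ge2$, with a user density bounded above and below. Let $n$ and $k$ be large, and place the $k$ attesters on a ring, or at random in a convex region of fixed shape, of diameter $\rho$. At every equilibrium, most traffic goes to proposers whose quorum radius has order $\min\{1,R\}$, where $R=\rho\min\{k,n^{1/(d-1)}\}$. No placement of diameter $\rho$ gives a larger order. Symmetric equilibria approach the user distribution if and only if $R\to\infty$.*

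### 1.1 Model

We keep the attester-proposer separation model of [BMX26] and replace the interval by a convex body. Attesters are fixed and have one vote each. Users are sophisticated in the sense of that paper: each sends to a proposer who minimizes her time to inclusion. There is no block time, and there are no preconfirmations or faster connections.

### 1.2 Results

We measure the outcome by the *hop ratio* of a transaction, which is the length of its first hop divided by the length of its second. The ratio is large when proposers sit near the attesters and small when they sit near their users. We show that its best achievable order at equilibrium is
$$\Lambda=\max\left\{\frac1{k\rho},\ \frac1{(n\rho^{d-1})^{1/(d-1)}},\ \frac1{(n\rho^{d-1})^{1/d}}\right\}.$$
The lower bound holds for every placement (Theorem 2). The upper bound holds for rings and for most random placements (Theorem 3). Both bounds cover all but an $\varepsilon$ fraction of traffic once $n$ and $k$ exceed a constant that depends on $\varepsilon$. Both apply to all coarse correlated equilibria, and so to all pure and mixed ones.

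### 1.3 Practical Takeaways

Within this model, a little attester diversity goes a long way. In the plane, take $k=n$ random attesters in a disc of diameter $n^{-1/2}$. The attesters converge to a point, while every symmetric equilibrium converges to the user distribution. For the same reason, a dispersed proposer set is no evidence that the network could survive a regional outage.

The number of attesters is a separate constraint from their spread. Even if they may occupy the whole market, the typical first hop has length $\Omega(1/k)$, however many proposers are added. Order $n^{1/d}$ attesters are necessary and sufficient to bring it down to order $n^{-1/d}$, which is the best that any $n$ locations allow.

Our constants are not optimized, so these are scaling laws and not numerical predictions. Also, the lower bounds concern the proposer a user chooses, who need not be her nearest one.

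### 1.4 Related Work

#### 1.4.1 Hotelling Spatial Competition

Symmetric equilibria of large Hotelling games approach the consumer distribution. Osborne and Pitchik [OP86] show this on an interval under regularity assumptions, and Núñez and Scarsini [NS17] give a version for finitely many locations.

Frongillo, Hsu, Monroe, and Thilagar [FHMT26] allow general proximity functions and obtain convergence rates. They require that almost every consumer have a unique best position, and that there be finitely many best positions. Both conditions fail here, since almost every user is indifferent along a segment that starts at her own location. Like [FHMT26] and [BMX26], we exploit deviations by a player whose share is at most $1/n$.

#### 1.4.2 Geographic Decentralization

The closest work is [BMX26]. Its theorems on attester-proposer separation concern pure equilibria on the line with quorums of equal diameter. Our results are consistent with those theorems, but show that their informal lesson changes in higher dimensions.

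Öz et al. [ÖWC+26] study the welfare cost of location choice in a model without the hop to a quorum. Moallemi, Pai, Robinson, and Schlegel [MPRS26] obtain dispersion from a different source, the rents on exclusive information in an auction. We know of no earlier bounds on proposer dispersion in terms of $n$, $k$, and $\rho$ jointly.

#### 1.4.3 Geometry of the Quorum Radius

The convex function in Lemma 8 comes from the theory of the distance to a measure, due to Chazal, Cohen-Steiner, and Mérigot [CCM11]. Our use of it is analogous to Lovász's lemma on halving lines [Lov71]. Lemma 11 is a quantitative relative of the regularity of Kantorovich potentials along transport rays [EG99].

## 2 Model

The market $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $1$. Except in Section 3.1, $d\ge2$. Users follow a probability measure $\nu$ whose density on $\Omega$ lies between two positive constants.

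Attesters sit at points $a_1,\dots,a_k\in\Omega$, which need not be distinct. Their diameter is at most $\rho\in(0,1]$. A quorum consists of $m=\lfloor 2k/3\rfloor+1$ attesters. The *quorum radius* $D(x)$ is the $m$-th smallest of the distances $|x-a_j|$. It is $1$-Lipschitz and at most $1$ on $\Omega$, and it differs from each $|x-a_j|$ by at most $\rho$.

A user at $u$ who sends to a proposer at $x$ has time to inclusion
$$L(u,x)=|u-x|+D(x).$$
Given proposer locations $p\in\Omega^n$, each user picks a proposer minimizing $L$ and breaks ties uniformly. The market share $M_i(p)$ is the mass of users who pick proposer $i$.

### 2.1 Attester Placements

Our upper bounds concern two kinds of placement.

- A *ring* consists of $k$ equally spaced points on a circle of diameter $\rho$ contained in $\Omega$.
- For a *random placement*, fix a convex body $A_0\subset\mathbb R^d$ of diameter $1$ and a probability density $g_0$ on it that lies between two positive constants. The attesters are $o+\rho Y_1,\dots,o+\rho Y_k$, where the $Y_j$ are independent samples from $g_0$ and $o+\rho A_0\subseteq\Omega$.

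Constants may depend on $\Omega$, $\nu$, and $g_0$, and on the error parameters in the statement at hand. They never depend on $n$, $k$, $\rho$, the attester locations, or the equilibrium.

### 2.2 Equilibrium

An *equilibrium* is a random configuration $p$, possibly with correlated coordinates, such that
$$\mathbb E[M_i(p)]\ge\mathbb E[M_i(z,p_{-i})]\qquad\text{for all } i \text{ and all } z\in\Omega.$$
This is the notion of coarse correlated equilibrium. A *symmetric equilibrium* is one whose coordinates are independent with a common law $\sigma$. It is then a mixed Nash equilibrium.

Given an equilibrium, draw a user $U\sim\nu$ independently of $p$, and let $X$ be the location of the proposer she picks.

### 2.3 Hop Ratio

The *hop ratio* is $H(u,x)=|u-x|/D(x)$, with $H=\infty$ when $D(x)=0$. We write
$$R=\rho\min\{k,n^{1/(d-1)}\},\qquad \Lambda=\max\{1/R,\ (n\rho^{d-1})^{-1/d}\}.$$
Since $n\rho^{d-1}\ge R^{d-1}$,
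$$\Lambda=1/R\ \text{ if } R\le1,\qquad 1/R\le\Lambda\le R^{-(d-1)/d}\ \text{ if } R\ge1. \tag{1}$$

## 3 Results

This section states the results and gives intuition for them. The proofs of the theorems are in the appendices.

### 3.1 On the Line, Attester Spread Is Not Amplified

Let $a_1\le\dots\le a_k$ lie on a line, and put $x_-=(a_1+a_m)/2$ and $x_+=(a_{k-m+1}+a_k)/2$. For $x\le x_-$ we have $D(x)=a_m-x$, so $L(u,x_-)\le L(u,x)$ for every user $u$. This is the dominance argument of [BMX26].

By symmetry, every location outside $[x_-,x_+]$ is weakly dominated. Since $a_{k-m+1}\le a_m$, this interval has length at most $\rho/2$, whatever $n$ and $k$ are.

### 3.2 Attesters Limit How Close Proposers Come to Users

**Theorem 2.** *For every $\varepsilon>0$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$, then for every placement of $k$ attesters of diameter at most $\rho$, every equilibrium satisfies*
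$$\mathbb P[H(U,X)\le c\Lambda]\le\varepsilon.$$

For intuition, call the $m$-th nearest attester of a location its *pivot*. As a proposer moves from a user straight toward that user's pivot, the first hop grows exactly as fast as the second shrinks. The user loses nothing until the pivot changes. We show that, for most users, this takes a hop ratio of order at least $1/(k\rho)$.

After the pivot changes, the proposer is heading in a slightly wrong direction. Pivots are at most $\rho$ apart, so the loss is of order at most $\rho^2$ per unit of hop ratio. In return, a proposer who stands farther back is competitive for a wider band of users. Balancing the two effects against a market share of $1/n$ gives the terms of $\Lambda$ that involve $n$.

### 3.3 Rings and Random Placements Are Optimal

**Theorem 3.** *For every $\varepsilon>0$ there are $C$ and $n_0$ with the following property. If $n,k\ge n_0$ and the attesters form a ring, then every equilibrium satisfies*
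$$\mathbb P[H(U,X)\ge C\Lambda]\le\varepsilon.$$
*With probability at least $1-\varepsilon$, a random placement has the same property, for all of its equilibria at once.*

In these placements the pivot changes often, and it alternates between attesters whose distance has order $\rho$. The losses described above are therefore actually incurred. A user with a large hop ratio is served slowly, and if many users were, some proposer would relocate to take them.

The two theorems determine the order of each hop.

**Corollary 4.** *For every $\varepsilon>0$ there are $c,C>0$ such that the following holds for all large $n$ and $k$. For every placement and every equilibrium, with probability at least $1-\varepsilon$,*
$$D(X)\le C\min\{1,R\}\qquad\text{and}\qquad |U-X|\ge c\min\{1,\Lambda\}.$$
*For rings, and for random placements outside an event of probability $\varepsilon$, every equilibrium also satisfies, with probability at least $1-\varepsilon$,*
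$$D(X)\ge c\min\{1,R\}\qquad\text{and}\qquad |U-X|\le C\min\{1,\Lambda\}.$$

### 3.4 When Proposers Mirror Users

Let $W_1$ denote the $1$-Wasserstein distance, which metrizes weak convergence on $\Omega$.

**Theorem 5.** *A symmetric equilibrium exists for every placement and every $n$. There is $c>0$ such that, for all large $n$ and every placement, each symmetric equilibrium $\sigma$ satisfies*
$$W_1(\sigma,\nu)\ge c\min\{1,\Lambda\}-2n^{-1/d}.$$
*If the placement satisfies the conclusion of Theorem 3, then $W_1(\sigma,\nu)\le C\Lambda+\varepsilon$.*

By (1), as $n\to\infty$, the condition $R\to\infty$ is necessary for $\sigma\to\nu$ under any placements. It is sufficient for rings, and it gives convergence in probability for random placements. The limit does not depend on the attester density $g_0$, which answers Question 2.

## A Quorum Radius

This appendix collects geometric facts that do not involve equilibrium. We use the following notation from here on.

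1. $B(z,r)$ is the closed ball of radius $r$ about $z$.
2. $P_u(y)=|u-y|^2-D(u)^2$. At least $m$ attesters have $P_u\le0$, and fewer than $m$ have $P_u<0$. A *pivot* of $u$ is an attester with $P_u=0$.
3. $S(u,x)=L(u,x)^2-D(u)^2$ is the *excess* of location $x$ for user $u$. It is nonnegative because $D$ is $1$-Lipschitz. Each user picks a proposer of least excess.
4. A user $u$ is *$(\lambda,\eta)$-regular* if she has a pivot $a$ such that
$$|P_u(b)|\ge\lambda|b-a|^2-\eta\qquad\text{for every attester } b.$$
Every user is trivially $(\lambda,\lambda\rho^2)$-regular.

For $z\in\Omega$ and $0\le\delta\le1$, the set $(1-\delta)z+\delta\Omega$ lies in $\Omega\cap B(z,\delta)$. Hence
$$\operatorname{vol}(\Omega\cap B(z,\delta))\ge\delta^d\operatorname{vol}(\Omega). \tag{2}$$

### A.1 Some Structural Lemmas

**Lemma 6.** *For all $\theta>0$, $\nu\{u:D(u)<\theta\}\le C\theta^d$.*

*Proof.* Any two quorums share an attester, so this set has diameter at most $2\theta$. ∎

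**Lemma 7.** *Let $u\ne x$ and $D(x)>0$. Put $H=H(u,x)$ and $t=x-(u-x)/H$. Then for every $y\in\mathbb R^d$,*
$$P_u(y)=S(u,x)+(1+H)P_x(y)-H|y-t|^2.$$

*Proof.* Move the origin to $t$. Then $|x|=D(x)$, $u=(1+H)x$, and $|u|=L(u,x)$. It follows that
$$P_x(y)=|y|^2-2x\cdot y,\qquad P_u(y)-S(u,x)=|y|^2-2(1+H)\,x\cdot y.$$
Eliminating $x\cdot y$ gives the identity. ∎

### A.2 Most Users Are Regular

The next lemma is the source of the term $1/(k\rho)$ in the lower bound.

**Lemma 8.** *For every placement and every $\lambda>0$, the users who are not $(\lambda,0)$-regular have $\nu$-measure at most $C\lambda k\rho$.*

*Proof.* We may assume $\lambda\rho\le1$. Put the origin at an attester, so that $|a_j|\le\rho$ for all $j$ and $\Omega\subseteq B(0,1)$. For $u\in\mathbb R^d$, define
$$F_\ell(u)=\max_{I\subseteq[k],\,|I|=\ell}\ \sum_{j\in I}\left(|u|^2-|u-a_j|^2\right),\qquad F=F_{m-1}+F_m.$$
Each summand is affine in $u$ with gradient $2a_j$. Thus $F$ is convex and $4k\rho$-Lipschitz. The maximum in $F_\ell(u)$ is attained by the $\ell$ attesters nearest to $u$.

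We first show that $F$ bends sharply near each irregular user $u$. Order the attesters by distance from $u$, and let $a$ be the $m$-th. Some attester $b$ has $|P_u(b)|<\lambda|b-a|^2$. If $b$ comes after $a$, replace $a$ by $b$ in the optimal set for $F_m(u)$. If $b$ comes before $a$, replace $b$ by $a$ in the optimal set for $F_{m-1}(u)$.

In either case we have two affine minorants of $F$. The one from the optimal sets equals $F(u)$ at $u$. The one from the modified sets equals $F(u)-|P_u(b)|$ at $u$, and its gradient exceeds that of the first by $2v$, where $v=\pm(b-a)$. Define
$$G(z)=F(u+z)+F(u-z)-2F(u),\qquad w=\lambda v,\qquad r=|w|\in(0,1].$$
Evaluating the first minorant at $u-w$ and the second at $u+w$ gives
$$G(w)\ge2\lambda|v|^2-|P_u(b)|>r^2/\lambda. \tag{3}$$

Next we bound how often (3) can hold. Let $\mathfrak m$ be the distributional Laplacian of $F$, restricted to $B(0,3)$. It is a nonnegative measure. Integrating by parts against a fixed cutoff function shows that its total mass is at most $Ck\rho$. Let
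$$\mathfrak m^*(u)=\sup_{s>0}\frac{\mathfrak m(B(u,s))}{\operatorname{vol}B(u,s)}.$$
By Green's formula, for $s\le2$ the average of $F-F(u)$ over $\partial B(u,s)$ equals
$$\int_0^s\frac{\mathfrak m(B(u,s'))}{\operatorname{area}\partial B(u,s')}\,ds'\le\frac{s^2}{2d}\,\mathfrak m^*(u).$$
So the average of $G$ over $B(0,2r)$ is at most $4r^2\mathfrak m^*(u)/d$.

Since $G$ is convex, $G(w)$ is at most the average of $G$ over $B(w,r)$. Since $G\ge0$, that average is at most $2^d$ times the average over $B(0,2r)$. Therefore (3) implies $\mathfrak m^*(u)>d/(2^{d+2}\lambda)$.

The Hardy–Littlewood inequality [Rud87, Theorem 7.4] states that $\operatorname{vol}\{\mathfrak m^*>s\}\le3^d\,\mathfrak m(\mathbb R^d)/s$. As $\nu$ has bounded density, the lemma follows. ∎

## B The Lower Bound

We need two more pieces of notation:
$$V(\lambda,s)=\min\{1,\lambda\}\,(\lambda s)^{(d-1)/2},\qquad \kappa=\max\{(n\rho^{d-1})^{-1/d},\,(n\rho^{d-1})^{-1/(d-1)}\}.$$
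Direct calculation gives
$$\Lambda=\max\{1/(k\rho),\kappa\},\qquad V(\kappa,\kappa\rho^2)=1/n,\qquad n^{-1/d}\le\kappa\le n^{-1/d}/\rho. \tag{4}$$

### B.1 Proof Overview

We compare two volumes. A proposer who relocates at random offers a $(\lambda,\eta)$-regular user an excess of at most $s$ with probability at least of order $V(\lambda,s)$ (Lemma 10). If this is much larger than $1/n$, then most such users must already have excess at most $s$ at equilibrium.

On the other hand, a single proposer can offer excess at most $s$ and hop ratio at most $h$ to only an $O(V(h,s))$ mass of regular users (Lemma 11). If $h$ is much smaller than $\lambda$, then $n$ proposers cannot serve many users in this way.

### B.2 Proof of Theorem 2

Theorems 2 and 3 use the equilibrium condition only through the following observation.

**Lemma 9.** *At any equilibrium, if $Z\in\Omega$ is independent of $(U,p)$, then $\mathbb P[L(U,Z)<L(U,X)]\le1/n$.*

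*Proof.* Some proposer has expected share at most $1/n$. By moving to $Z$, she wins $U$ outright whenever $L(U,Z)<\min_iL(U,p_i)=L(U,X)$. ∎

**Lemma 10.** *Let $0<\theta\le1$, $0<\lambda\le1/\rho$, $\eta\ge0$, and $s>0$, with $3\eta/\theta\le s\le1/\lambda$. At any equilibrium,*
$$\mathbb P\big[U\text{ is }(\lambda,\eta)\text{-regular},\ D(U)\ge\theta,\ S(U,X)>s\big]\le\frac{C_\theta}{nV(\lambda,s)}.$$

*Proof.* Let $u$ be regular with pivot $a$ and with $D(u)\ge\theta$. Put $y=(u+\lambda a)/(1+\lambda)$. For each attester $b$, the map $z\mapsto|z-b|^2-|z-a|^2$ is affine, so
$$(1+\lambda)\left(|y-b|^2-|y-a|^2\right)=P_u(b)+\lambda|b-a|^2.$$
By regularity, the right side is at most $\eta$ whenever $P_u(b)\le0$, and this holds for at least $m$ attesters. Hence $D(y)^2\le|y-a|^2+\eta/(1+\lambda)$. Since $|y-a|=D(u)/(1+\lambda)$, we get $D(y)\le|y-a|+\eta/(2\theta)$. Thus
$$|u-y|+D(y)\le D(u)+s/6. \tag{5}$$

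Let $r=\min\{\lambda,1/\lambda\}$, so that $|u-y|\ge\theta r/2$. Let $J$ consist of the points of the segment $[y,u]$ at distance between $\theta r/8$ and $\theta r/4$ from $y$. Let $T_u$ be the set of points of $\Omega$ within $\delta=\sqrt{\theta rs}/6$ of $J$.

Take $z\in T_u$ within $\delta$ of $z_0\in J$. Apply the inequality
$$|v+w|\le|v|+\frac{v\cdot w}{|v|}+\frac{|w|^2}{2|v|}$$
with $w=z-z_0$, once to $v=z_0-y$ and once to $v=z_0-u$. The linear terms cancel, which leaves
$$|u-z|+|z-y|\le|u-y|+\frac{6\delta^2}{\theta r}=|u-y|+s/6.$$
Together with (5) and $D(z)\le|z-y|+D(y)$, this gives $L(u,z)\le D(u)+s/3$. As $L(u,z)+D(u)\le3$, every $z\in T_u$ has $S(u,z)\le s$.

The assumption $s\le1/\lambda$ gives $\delta\le\min\{1,1/\lambda\}$. Packing balls of radius $\delta$ along $J$ and using (2), we find $\operatorname{vol}(T_u)\ge c\,\theta r\delta^{d-1}$. Moreover, every $z\in T_u$ satisfies
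$$|z-a_1|\le\delta+r+|y-a|+\rho\le4/\lambda.$$

Let $Z$ be uniform on $\Omega\cap B(a_1,4/\lambda)$. This set does not depend on $u$, and its volume is at most $C\min\{1,\lambda^{-d}\}$. So
$$\mathbb P[Z\in T_u]\ge c_\theta\,r^{(d+1)/2}s^{(d-1)/2}\max\{1,\lambda^d\}=c_\theta V(\lambda,s).$$
On the event in the statement, $Z\in T_U$ implies $L(U,Z)<L(U,X)$. Lemma 9 completes the proof. ∎

**Lemma 11.** *Let $x\in\Omega$, $0<h\le\lambda/4$, and $0\le\eta\le s$. The $(\lambda,\eta)$-regular users $u$ with $S(u,x)\le s$ and $H(u,x)\le h$ have $\nu$-measure at most $CV(h,s)$.*

*Proof.* The set is empty if $D(x)=0$. Otherwise, fix a pivot $a'$ of $x$. Let $u\ne x$ be in the set, and let $a$ be the pivot that witnesses her regularity. Take $H$ and $t$ from Lemma 7, and put $\ell=\sqrt{s/H}$.

At least $m$ attesters have $P_x\le0$, and fewer than $m$ have $P_u<0$. So some attester $b$ has $P_x(b)\le0\le P_u(b)$. Lemma 7 gives $P_u(b)+H|b-t|^2\le s$. Regularity then gives $4H|b-a|^2\le\lambda|b-a|^2\le2s$. Therefore
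$$|b-t|\le\ell,\qquad|b-a|\le\ell.$$

Since $P_x(a')=0$, Lemma 7 also gives $|P_u(a')|\le s+H|a'-t|^2$. By regularity, $4H|a'-a|^2\le2s+H|a'-t|^2$, so
$$|a'-a|\le\ell+\tfrac12|a'-t|.$$
By the triangle inequality, these three bounds give $|a'-t|\le3\ell+\frac12|a'-t|$, that is, $|a'-t|\le6\ell$.

Now $u=x+H(x-t)$ lies within $6H\ell\le6\sqrt{hs}$ of the point $x+H(x-a')$. That point is on the line through $a'$ and $x$, which does not depend on $u$. Also $|u-x|\le\min\{1,h\}$. The set is thus contained in a cylinder of radius $6\sqrt{hs}$ and length $2\min\{1,h\}$. ∎

*Proof of Theorem 2.* By Lemma 6, choose $\theta\in(0,1]$ with $\nu\{D<\theta\}\le\varepsilon/4$. By Lemma 8, choose $\beta\in(0,1]$ so that all users outside a set of measure $\varepsilon/4$ are $(\beta/(k\rho),0)$-regular. Define
$$(\lambda,\eta)=\begin{cases}(\beta/(k\rho),\,0)&\text{if }\beta/(k\rho)\ge\kappa,\\(\kappa,\,\kappa\rho^2)&\text{otherwise.}\end{cases}$$
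In both cases, $U$ is $(\lambda,\eta)$-regular with probability at least $1-\varepsilon/4$. By (4), $\max\{\beta\Lambda,n^{-1/d}\}\le\lambda\le1/\rho$.

Choose a constant $K$ with $K^{2/(d-1)}\ge3/\theta$ and $C_\theta/K\le\varepsilon/4$, and define $s$ by $V(\lambda,s)=K/n$. If $\eta\neq0$, then (4) gives $s=K^{2/(d-1)}\eta$. So $s\ge3\eta/\theta$ in both cases. For $n\ge K^2$ we also have
$$(\lambda s)^{(d-1)/2}\le Kn^{1/d-1}\le1.$$
Lemma 10 therefore applies. With probability at least $1-3\varepsilon/4$, the user $U$ is regular and $S(U,X)\le s$.

Let $h=\gamma\lambda$ with $0<\gamma\le1/4$, so that $V(h,s)\le\gamma^{(d-1)/2}K/n$. Condition on $p$ and apply Lemma 11 to each of the $n$ proposers:
$$\mathbb P\big[U\text{ is regular},\ S(U,X)\le s,\ H(U,X)\le h\big]\le CK\gamma^{(d-1)/2}.$$
For a small constant $\gamma$, this is at most $\varepsilon/4$. Hence $\mathbb P[H(U,X)\le\gamma\beta\Lambda]\le\varepsilon$. ∎

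## C The Upper Bound

### C.1 Proof Overview

For any placement, competition keeps the excess of most users at $O(\kappa\rho^2)$ (Lemma 12). It remains to show that such a small excess forces a hop ratio of $O(\Lambda)$.

For a ring, this follows from a formula for $D$. For a random placement, consider the sphere of radius $D(u)$ about a user $u$. A location with small excess and large hop ratio exists only if a thin shell outside this sphere holds as many attesters as a large part of a much thicker shell inside it. This is unlikely.

### C.2 Equilibrium Excess Is Small

**Lemma 12.** *For every $\varepsilon>0$ there is $K_1\ge1$ such that, for all large $n$, every placement and every equilibrium satisfy $\mathbb P[S(U,X)>K_1\kappa\rho^2]\le\varepsilon$.*

*Proof.* Choose $\theta\in(0,1]$ with $\nu\{D<\theta\}\le\varepsilon/2$. Every user is $(\kappa,\kappa\rho^2)$-regular. Apply Lemma 10 with $\lambda=\kappa$, $\eta=\kappa\rho^2$, and $s=K_1\eta$, where $K_1\ge3/\theta$. By (4), $\lambda s\le K_1n^{-2/d}\le1$ for large $n$. The resulting bound is $C_\theta K_1^{-(d-1)/2}$, which is at most $\varepsilon/2$ for large $K_1$. ∎

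### C.3 Rings

**Lemma 13.** *If $k\ge2$ attesters form a ring, then for all $u,x\in\Omega$,*
$$H(u,x)\le\frac{16}3\left(\frac{S(u,x)}{\rho^2}+\frac\pi{k\rho}\right).$$

*Proof.* Put the origin at the center of the ring and let $r=\rho/2$. Write $x=(x',x'')$, where $x'$ is the component in the plane of the ring. An attester at angle $\alpha$ from $x'$ has squared distance $|x|^2+r^2-2r|x'|\cos\alpha$ from $x$. The $m$-th smallest of these angles lies in $[\pi(m-1)/k,\ \pi m/k]$.

Fix $\alpha=\pi(m-1)/k$, which lies in $[\pi/2,2\pi/3]$. Define nonnegative quantities $W$, $\omega$, and $E$ by
$$W(x)^2=(|x'|-r\cos\alpha)^2+|x''|^2,\qquad\omega=r\sin\alpha,\qquad E(x)^2=W(x)^2+\omega^2.$$
Then $W$ is $1$-Lipschitz and $\omega^2\ge3\rho^2/16$. On $\Omega$ we have $E^2\le D^2\le E^2+\pi\rho/k$. With $\ell=|u-x|$,
$$\begin{aligned}S(u,x)+\pi\rho/k&\ge(\ell+E(x))^2-(\ell+W(x))^2-\omega^2\\&=2\ell\,(E(x)-W(x))\\&\ge\ell\omega^2/E(x)\\&\ge\omega^2H(u,x).\end{aligned}$$
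Dividing by $\omega^2$ gives the claim. ∎

### C.4 Random Placements

Let $A=o+\rho A_0$, and let $g$ be the law of one attester. We use the isoperimetric inequality of [LS90]: if a surface divides a convex body of diameter $1$ into two parts, then its area is at least the volume of the smaller part.

**Lemma 14.** *There are constants $\xi,c_1,C_1>0$ such that the following hold for all $u,t\in\mathbb R^d$, $r\ge0$, and $\delta>0$.*

1. *$g\{y:r<|y-u|\le r+\delta\}\le C_1\delta/\rho$.*
2. *If $0.6\le g(B(u,r))\le0.7$ and $\delta\le c_1\rho$, then*
$$g\{y:r-\delta\le|y-u|<r,\ |y-t|>3\xi\rho\}\ge c_1\delta/\rho.$$

*Proof.* By scaling, take $\rho=1$. The part of any sphere inside a ball of radius $\ell$ lies on the boundary of a convex subset of that ball, so it has area at most $C\ell^{d-1}$. Since $A$ lies in a unit ball and $g$ has bounded density, integrating over radii gives the first part.

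For the second part, take $c_1\le0.1/C_1$. By the first part, every $r'\in[r-\delta,r]$ is positive and has $0.5\le g(B(u,r'))\le0.7$. The sphere $\partial B(u,r')$ therefore divides $A$ into two parts whose volumes are bounded below by a constant. By the isoperimetric inequality, its area inside $A$ is also bounded below by a constant.

For a small constant $\xi$, at most half of this area lies in $B(t,3\xi)$. Integrate over $r'$, use the lower bound on the density, and decrease $c_1$ if necessary. ∎

**Lemma 15.** *For all $\theta,\varepsilon\in(0,1)$ and $K_1\ge1$ there is $K_2$ such that the following holds for all large $n$ and $k$. For each $u\in\Omega$, the probability over the placement that*
$$D(u)\ge\theta\quad\text{and some }x\in\Omega\text{ has }\ S(u,x)\le K_1\Lambda\rho^2\ \text{ and }\ H(u,x)\ge K_2\Lambda \tag{6}$$
*is at most $\varepsilon$.*

*Proof.* Let $T$ be a large constant, chosen below. Set
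$$s=K_1\Lambda\rho^2,\qquad K_2=(2T+2)K_1/\xi^2,\qquad h=K_2\Lambda,$$
so that $h\xi^2\rho^2=(2T+2)s$. Let $\mathcal N$ be a $\xi\rho$-net of $A$ whose size is bounded by a constant.

Write $r=D(u)$. Almost surely the attesters have distinct distances from $u$. Then exactly $m$ of them have $P_u\le0$, and $D>0$ everywhere because $m\ge2$. We count attesters $b$ in two ways.

- $N^+$ counts those with $r<|b-u|\le r+s/\theta$.
- For $t'\in\mathcal N$, $N^-(t')$ counts those with $r-Ts\le|b-u|<r$ and $|b-t'|>3\xi\rho$.

We claim that (6) implies $N^-(t')\le N^+$ for some $t'\in\mathcal N$. Take $x$ as in (6) and $t$ as in Lemma 7. Every attester with $P_x(b)\le0$ satisfies
$$P_u(b)\le s-h|b-t|^2, \tag{7}$$
so at least $m$ attesters satisfy (7). Choose $t'\in\mathcal N$ with $A\cap B(t,\xi\rho)\subseteq B(t',3\xi\rho)$.

An attester counted by $N^-(t')$ has $P_u(b)\ge-2Ts$, because $r\le1$. It also has $|b-t|>\xi\rho$, so it violates (7). An attester with $P_u(b)>0$ that satisfies (7) has $P_u(b)\le s$. Since $r\ge\theta$, it is counted by $N^+$. Hence $m\le m-N^-(t')+N^+$, which proves the claim.

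It remains to compare the counts. The variable $g(B(u,r))$ is the $m$-th smallest of $k$ independent uniform variables on $[0,1]$. For large $k$, it lies in $[0.6,0.7]$ with probability at least $1-\varepsilon/3$. Condition on such a value of $r$. The $m-1$ nearer attesters are then independent samples from $g$ conditioned on $B(u,r)$. The $k-m$ farther ones are independent samples from $g$ conditioned on the complement.

Put $N_0=ks/\rho$, which is at least $1$ because $\Lambda\ge1/(k\rho)$. By the first part of Lemma 14, $N^+$ has mean at most $4C_1N_0/\theta$. By Markov's inequality,
$$N^+\le\frac{12C_1N_0}{\theta\varepsilon}$$
with probability at least $1-\varepsilon/3$.

By (4), $\Lambda\rho\le\max\{1/k,n^{-1/d}\}$, so $Ts\le c_1\rho$ for large $n$ and $k$. By the second part of Lemma 14 and $m-1\ge k/2$, each $N^-(t')$ is binomial with mean at least $c_1TN_0/2$. By Chebyshev's inequality,
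$$N^-(t')\ge c_1TN_0/4\quad\text{for all }t'\in\mathcal N$$
with probability at least $1-8|\mathcal N|/(c_1T)$.

Choose $T$ so that $8|\mathcal N|/(c_1T)\le\varepsilon/3$ and $c_1T/4>12C_1/(\theta\varepsilon)$. Then, with probability at least $1-\varepsilon$, we have $N^-(t')>N^+$ for all $t'$, and (6) fails. ∎

### C.5 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Assume $\varepsilon<1$, and take $K_1$ from Lemma 12 with error $\varepsilon/3$. For rings, the theorem follows from Lemma 13 and (4).

For random placements, choose $\theta\in(0,1)$ by Lemma 6 so that $\nu\{D<\theta\}\le\varepsilon/3$ for every placement. Apply Lemma 15 with error $\varepsilon^2/3$, and let $\mathcal B$ be the set of users who satisfy (6). This set depends on the placement but not on the equilibrium. By Fubini's theorem and Markov's inequality, $\nu(\mathcal B)\le\varepsilon/3$ with probability at least $1-\varepsilon$. For such a placement, since $\kappa\le\Lambda$, every equilibrium satisfies
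$$\mathbb P[H(U,X)\ge K_2\Lambda]\le\nu\{D<\theta\}+\mathbb P[S(U,X)>K_1\kappa\rho^2]+\nu(\mathcal B)\le\varepsilon.\qquad∎$$

*Proof of Corollary 4.* Write $L=L(U,X)$ and $H=H(U,X)$. Then
$$D(X)=\frac{L}{1+H},\qquad|U-X|=\frac{LH}{1+H},$$
with the limiting values when $H=\infty$. We have $D(U)\le L\le2$, and by Lemma 6, $D(U)$ is at least a positive constant with probability $1-\varepsilon/2$. Now apply Theorems 2 and 3 with error $\varepsilon/2$, and note that $\min\{1,1/\Lambda\}=\min\{1,R\}$ by (1). ∎

## D Symmetric Equilibria

For a law $\sigma$ on $\Omega$, let $\Pi_\sigma(x)$ be the expected share of a proposer at $x$ whose $n-1$ opponents are drawn independently from $\sigma$. If all $n$ proposers are drawn in this way, then for every continuous $\varphi$,
$$\mathbb E[\varphi(X)]=n\int\varphi\,\Pi_\sigma\,d\sigma. \tag{8}$$

### D.1 Proof Overview

We obtain an equilibrium as a limit of equilibria of finite games, a standard approach for discontinuous games [DM86]. Shares are discontinuous only where proposers coincide, and (8) controls those points. The same identity shows that $X$ has law $\sigma$ at a symmetric equilibrium. This turns our bounds on $|U-X|$ into bounds on $W_1(\sigma,\nu)$.

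### D.2 Proof of Theorem 5

*Existence.* For $x\ne x'$, the users with $L(u,x)=L(u,x')$ lie on a hyperplane, a hyperboloid, or a line. Since $d\ge2$, they form a null set. By dominated convergence, two facts follow.

1. $M_1$ is continuous at every configuration in which no opponent shares proposer $1$'s location.
2. For continuous $\varphi$, the map $p\mapsto\sum_i\varphi(p_i)M_i(p)$ is continuous everywhere. Indeed, almost every user has a unique best occupied location.

Take increasing finite sets $\Omega_j$ whose union is dense in $\Omega$. The game restricted to $\Omega_j$ is finite and symmetric, so it has a symmetric equilibrium $\sigma_j$ [Nas51]. Then $\Pi_{\sigma_j}\le1/n$ on $\Omega_j$, with equality on the support of $\sigma_j$. Pass to a subsequence along which $\sigma_j\to\sigma$ weakly.

By (8), $X$ has law $\sigma_j$ when the proposers are drawn from $\sigma_j$. By the second fact, $X$ has law $\sigma$ when they are drawn from $\sigma$. Using (8) again, $\Pi_\sigma=1/n$ holds $\sigma$-almost everywhere, and in particular at every atom of $\sigma$.

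If $x$ is not an atom, choose $x_j\in\Omega_j$ with $x_j\to x$. The first fact and the continuous mapping theorem give $\Pi_\sigma(x)=\lim_j\Pi_{\sigma_j}(x_j)\le1/n$. So $\sigma$ is a symmetric equilibrium.

*Upper bound.* At any symmetric equilibrium, $\Pi_\sigma=1/n$ holds $\sigma$-almost everywhere. By (8), $(U,X)$ is then a coupling of $\nu$ and $\sigma$. Since $|U-X|\le\min\{1,H(U,X)\}$, the conclusion of Theorem 3 gives
$$W_1(\sigma,\nu)\le\mathbb E|U-X|\le C\Lambda+\varepsilon.$$

*Lower bound.* Let $\Gamma=L(U,X)-D(U)$, which lies in $[0,2]$. Every $z$ has $L(U,z)\le D(U)+2|U-z|$. So $L(U,z)<L(U,X)$ whenever $|U-z|<\Gamma/2$. Apply Lemma 9 with $Z$ uniform on $\Omega$. By (2), we get $\mathbb E[(\Gamma/2)^d]\le1/n$, and hence $\mathbb E[\Gamma]\le2n^{-1/d}$.

Since $D$ is $1$-Lipschitz,
$$W_1(\sigma,\nu)\ge\int D\,d\nu-\int D\,d\sigma=\mathbb E|U-X|-\mathbb E[\Gamma].$$
Finally, $|U-X|\ge D(U)\,H/(1+H)$ with $H=H(U,X)$. Lemma 6 and Theorem 2, each with error $1/4$, give $\mathbb E|U-X|\ge c\min\{1,\Lambda\}$ for all large $n$. ∎
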